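\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\no}{\mathit{not}\ }
\newcommand{\ar}{\leftarrow}
\newcommand{\Cn}{\mathrm{Cn}}
\newcommand{\body}{\mathit{body}}

\title{On the existence of stable models of finite logic programs\\ with self-handled odd cycles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Costantini's criterion for the existence of a stable model asks for self-supporting assumptions that activate a handle of every odd cycle of a program in canonical form. We prove that it is necessary and sufficient to activate handles of the \emph{critical} odd cycles only. The result holds for all finite propositional normal programs, with no reduction to a canonical form.

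The critical cycles depend on an order of the atoms, on initial truth values, and on a set of mutually exclusive pairs of atoms. These can be chosen freely, except that atoms on positive loops start as false. A cycle is not critical if it passes through two of the chosen pairs, or if the values propagated around it activate one of its own handles in a specified way. Whether a given cycle is critical can be decided in polynomial time. Deciding whether a program has no critical cycle is coNP-complete.

For finite digraphs, the result gives a common generalization of Duchet's theorem on reversible arcs and of the chord theorems of Galeana-S\'anchez and Neumann-Lara and of Langlois and Meunier (whose condition on two odd chords we read as in their proof). Langlois and Meunier asked whether such a generalization exists. A digraph with 54 vertices shows that the two kinds of hypothesis cannot simply be joined cycle by cycle.
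\end{abstract}

\section{Introduction}

This paper studies which odd cycles of a logic program can prevent it from having a stable model \cite{GL88}. A finite normal program without odd cycles always has one \cite{Fag94}. When odd cycles are present, consistency depends on their \emph{handles}, the extra conditions and extra rules that can override the dependencies forming a cycle.

Costantini \cite{Cos06} turned this observation into a criterion for programs in a certain canonical form. The criterion requires a set of assumptions that the program can sustain, and that activates a handle of \emph{every} odd cycle. The assumptions need not describe a whole stable model, and this is what makes the criterion useful: the fewer cycles that must be served, the less there is to search for.

Our main result (Theorem~\ref{main}) is a necessary and sufficient condition of the same kind, in which only the \emph{critical} odd cycles must be served. It applies to every finite propositional normal program, including programs with positive loops. Our cycles may contain positive as well as negative dependencies. Section~\ref{cycles} shows that this is needed even for canonical programs, where the criterion as printed in \cite{Cos06} can otherwise fail.

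Two kinds of odd cycle are exempted. For the first kind, we give a truth value to one atom of the cycle and follow its effect around the cycle and into the rest of the program. The cycle is \emph{self-handled} if this activates one of its handles, subject to restrictions that we make precise, or reveals a shortcut. For the second kind, we fix a set of pairs of atoms that exclude each other. An odd cycle that passes through two or more of these pairs needs no handle at all. The two exemptions are valid together, provided that the chosen pairs are not also used to make cycles self-handled. We prove that this proviso cannot be dropped.

The test for criticality is made one cycle at a time and takes polynomial time. Thus, for a given set of assumptions, the condition can be checked in time polynomial in the size of the program and the number of its cycles. If there is no critical cycle, every self-supporting set of assumptions extends to a stable model. We also show that recognizing this situation is coNP-complete.

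The closest earlier work on harmless odd cycles concerns kernels of digraphs, which are the stable models of negative programs with one rule per atom \cite{DT96}. A finite digraph has a kernel if it has no odd cycle \cite{Ric46}, if every odd cycle has two reversible arcs \cite{Duc80}, or if every odd cycle has two chords with consecutive heads \cite{GN84}. Langlois and Meunier \cite{LM25} added two further chord patterns to the last result. They asked whether their theorem and Duchet's have a common generalization, and whether the chord conditions can be checked in polynomial time. Theorem~\ref{kernels} answers the first question positively, for the reading of their conditions explained in Section~\ref{prelkernels}. Proposition~\ref{hard} answers the second negatively, unless P${}={}$NP.

Richard and Ruet \cite{RR13} used kernel theory to find fixed points of conjunctive Boolean networks. Trinh, Benhamou, Soliman and Fages \cite{TBSF25} carry results on Boolean networks over to logic programs, the finer ones to programs with at most one rule per atom. Our proofs borrow two ideas from kernel theory. Solving all equations but one, and tracing the failure back along an alternating path, is the method of \cite{GN84}, streamlined in \cite{LM25}. Setting reversible arcs aside comes from \cite{Duc80}. What we add is their combination, the treatment of arbitrary normal programs, and the use of handles that a cycle activates indirectly, through atoms outside it.

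\section{Preliminary Definitions}

We fix a finite set of atoms. A \emph{literal} is an atom $a$ (positive) or an expression $\no a$ (negative). The complement of a literal $\ell$ is written $\bar\ell$. A \emph{rule} $\rho$ has the form $a\ar\body(\rho)$, where $\body(\rho)$ is a set of literals, and is called a rule \emph{for} $a$. A \emph{program} is a finite set of rules.

The \emph{positive dependency graph} has an arc from the head of each rule to each positive literal of its body. A rule is \emph{recursive} if one of the arcs that it contributes lies on a cycle of this graph.

\subsection{Semantics}

An \emph{interpretation} is a set of literals with no complementary pair. It \emph{assigns} the atoms that occur in it, and it is \emph{total} if it assigns every atom.

A set $I$ of literals \emph{blocks} a rule if it contains the complement of a literal of the body. It \emph{justifies} $\no a$ if it blocks every rule for $a$, and it \emph{justifies} $a$ if it contains the body of some rule for $a$. An interpretation justifies at most one of $a$ and $\no a$. A total interpretation justifies exactly one.

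A set $X$ of atoms is a \emph{stable model} if it is the least model of the program obtained by deleting the rules that contain some $\no a$ with $a\in X$ and erasing the remaining negative literals \cite{GL88}. We identify $X$ with the total interpretation $X\cup\{\no a: a\notin X\}$. A program is \emph{consistent} if it has a stable model.

\subsection{Support sets}

In \cite{Cos06} the assumptions are recorded as sets of active and inactive handles, and their support is checked cycle by cycle. We record the underlying literals instead.

\begin{definition}
Let $A$ be a set of atoms. An interpretation $I$ is \emph{supported modulo $A$} if:
\begin{enumerate}
\item $I$ justifies each of its negative literals whose atom is outside $A$;
\item for each atom $a\in I\setminus A$ one can select a rule $\sigma(a)$ for $a$, with body contained in $I$, so that the arcs from each such $a$ to the positive literals of $\body(\sigma(a))$ form no cycle.
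\end{enumerate}
A \emph{support set} is an interpretation that is supported modulo $\emptyset$.
\end{definition}

The total support sets are exactly the stable models, by the description of stable models as well-supported models \cite{Fag94}. Note that a cycle of selected arcs can involve only recursive rules. Hence selecting non-recursive rules never destroys acyclicity.

\begin{lemma}\label{basic}
Let $I$ be supported modulo $A$.
\begin{enumerate}
\item[(a)] If $I$ justifies $\ell$ and does not assign its atom, then $I\cup\{\ell\}$ is supported modulo $A$.
\item[(b)] If $I$ justifies $\ell$ and the atom of $\ell$ is outside $A$, then $\bar\ell\notin I$.
\item[(c)] If $I$ assigns all atoms of $A'$, and $M\supseteq I$ is supported modulo $A\cup A'$, then $M$ is supported modulo $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), no selected arc enters the new atom. For (b), $I$ would otherwise justify both $\ell$ and $\bar\ell$. For (c), the literals of $M$ with atoms in $A'$ belong to $I$. Use the justifications and the selection of $I$ on $I$, and those of $M$ elsewhere. No selected arc leaves $I$, so no cycle is created.
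\end{proof}

\subsection{Kernels}\label{prelkernels}

Our digraphs are finite and have no loops or parallel arcs, and their cycles are directed. A \emph{kernel} of $D$ is a set $K$ of vertices such that a vertex is in $K$ exactly when it has no out-neighbour in $K$. The kernels are the stable models of the program $\Pi_D$ that has, for each vertex $v$, the single rule $v\ar\{\no w: v\to w\}$ (see \cite{DT96}).

An arc is \emph{reversible} if the opposite arc is present, and we then write $v\leftrightarrow w$. A \emph{chord} of a cycle is an arc that joins two of its vertices and is not an arc of the cycle. The opposite of an arc of the cycle may be a chord. The \emph{span} of a chord is the part of the cycle that runs from its tail to its head. The chord is \emph{odd} if its span has odd length, and \emph{short} if that length is two. Two chords \emph{cross} if their four ends are distinct and alternate around the cycle.

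We consider three patterns:
\begin{enumerate}
\item[(K1)] two chords whose heads are consecutive on the cycle;
\item[(K2)] two odd chords whose spans have no inner vertex in common;
\item[(K3)] a short chord and an odd chord that cross.
\end{enumerate}
A digraph has a kernel if every odd cycle has (K1) \cite{GN84}, and more generally if every odd cycle has one of (K1)--(K3) \cite[Theorem 1.2]{LM25}. In \cite{LM25} the chords of (K2) are described as neither crossing nor nested. The proof there uses the property of their spans stated above, and we adopt that reading.

\section{Cycles and Handles}\label{cycles}

The following notions adapt those of \cite{Cos06}.

\begin{definition}
A \emph{cycle} of a program consists of distinct atoms $\lambda_0,\dots,\lambda_{n-1}$, with $n\ge1$ and $\lambda_n=\lambda_0$, together with a rule $\rho_i$ for each $\lambda_i$ and a literal $\kappa_i\in\body(\rho_i)$ whose atom is $\lambda_{i+1}$. The $\kappa_i$ are the \emph{links}. The cycle is \emph{odd} if it has an odd number of negative links.

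The \emph{AND handles at position $i$} are the literals of $\body(\rho_i)\setminus\{\kappa_i\}$. The \emph{OR handles at position $i$} are the bodies of the rules for $\lambda_i$ that do not contain $\kappa_i$.
\end{definition}

In \cite{Cos06} the odd cycles have negative links only, while handles may be positive. This leaves out some dangerous cycles. Consider the program
\[
\begin{array}{llll}
a\ar\no b \qquad& b\ar\no a,\ c \qquad& b\ar c \qquad&\\
c\ar\no d & d\ar\no c & c\ar a & d\ar b.
\end{array}
\]
It is canonical in the sense of \cite{Cos06}. Its only cycles of negative links are the two even cycles on $\{a,b\}$ and $\{c,d\}$, so the empty set of assumptions meets the printed criterion.

The program nevertheless has no stable model. If $c$ is true, then $b$ and $d$ are true and $a$ is false, so $c$ has no support. If $c$ is false, then $b$ is false, $a$ is true, and $c$ follows. The cause is the odd cycle formed by $a\ar\no b$, $b\ar c$ and $c\ar a$. From now on we understand Costantini's criterion with such cycles included. For programs without positive literals this changes nothing.

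\section{Active handles}

\begin{definition}
Let $I$ be a set of literals. An AND handle $\delta$ is \emph{active} w.r.t.\ $I$ if $\bar\delta\in I$. An OR handle $\Delta$ is \emph{active} w.r.t.\ $I$ if $\Delta\subseteq I$.
\end{definition}

The necessary condition of \cite[Theorem 1]{Cos06} carries over to our cycles.

\begin{proposition}\label{necessary}
Every odd cycle has an active handle w.r.t.\ every stable model.
\end{proposition}

\begin{proof}
Suppose that a cycle has no active handle w.r.t.\ the stable model $M$. If $\kappa_i\in M$, then $\body(\rho_i)\subseteq M$, so $\lambda_i\in M$. If $\lambda_i\in M$, then some rule for $\lambda_i$ has its body in $M$. That body is not an OR handle, so it contains $\kappa_i$. Hence the truth value changes around the cycle exactly at the negative links, and their number is even.
\end{proof}

This does not mean that every odd cycle must be given a handle in advance. Take the canonical program $\pi_1$:
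\[
a\ar\no b \qquad b\ar\no c,\ \no e \qquad c\ar\no a \qquad e\ar\no f \qquad f\ar\no a.
\]
Its only odd cycle runs through $a,b,c$ and has the AND handle $\no e$. If $a$ is true, the links of the cycle tend to make $c$ false, $b$ true and $a$ false. But the same assumption makes $f$ false and $e$ true, which activates the handle and stops the contradiction. The next section describes when reasoning of this kind is safe.

\section{Self-handled cycles and critical cycles}

Two distinct atoms $a,b$ form an \emph{exclusive pair} if every rule for $a$ contains $\no b$ and every rule for $b$ contains $\no a$.

\begin{definition}
A \emph{schedule} for a program $\Pi$ consists of:
\begin{enumerate}
\item a set $R$ of exclusive pairs, which may be empty and whose pairs may overlap;
\item a list $d_1,\dots,d_N$ of literals, one for each atom, in which the literal is negative whenever its atom has a recursive rule.
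\end{enumerate}
An atom is \emph{paired} if it belongs to a pair of $R$. For $\{a,b\}\in R$, the occurrences of $\no b$ in the rules for $a$, and of $\no a$ in the rules for $b$, are \emph{pair literals}. Erasing all pair literals gives the program $\Pi_R$.
\end{definition}

Every program has a schedule, and we fix one. The rules of $\Pi$ and $\Pi_R$ correspond one to one, and we give corresponding rules the same name. A rule is recursive in $\Pi$ exactly when it is recursive in $\Pi_R$. A link that is a pair literal is called a \emph{pair link}.

\begin{definition}
Let $C$ be an odd cycle of $\Pi$ with at most one pair link.
\begin{itemize}
\item If $C$ has no pair link, number it so that $\lambda_0$ is the first of its atoms in the list, and let $\ell_n$ be the listed literal of $\lambda_0$.
\item If $C$ has one pair link, number it so that this link is $\kappa_0$, and let $\ell_n=\lambda_0$.
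\end{itemize}
For $i=n-1,\dots,0$, put $\ell_i=\lambda_i$ if $\kappa_i=\ell_{i+1}$, and $\ell_i=\no\lambda_i$ otherwise. The sequence $\ell_0,\dots,\ell_n$ is the \emph{reading} of $C$.

A handle at position $i$ is \emph{agreeing} if it is an OR handle and $\ell_i$ is positive, or if it is an AND handle and $\ell_i$ is negative. Otherwise it is \emph{opposing}.
\end{definition}

The reading records the values that the links alone would produce from $\ell_n$. Since $C$ is odd, $\ell_0=\bar\ell_n$. An active opposing handle overturns $\ell_i$. An active agreeing handle gives $\ell_i$ a reason other than the link.

To follow consequences outside the cycle, let $W$ be a set of atoms. A set $X$ of literals is \emph{$W$-closed} if, for every $a\in W$:
\begin{itemize}
\item $\no a\in X$ whenever $X$ blocks every rule of $\Pi_R$ for $a$;
\item $a\in X$ whenever $X$ contains the body of a non-recursive rule of $\Pi_R$ for $a$.
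\end{itemize}
We write $\Cn_W(X)$ for the least $W$-closed superset of $X$. It need not be an interpretation.

\begin{definition}\label{critical}
Let $C$ be an odd cycle with at most one pair link, and let $W$ be the set of unpaired atoms listed after $\lambda_0$. Put
\[
L=\{\ell_1,\dots,\ell_n\},\qquad Z_i=\Cn_W(\{\ell_1,\dots,\ell_i\})\quad(0\le i\le n).
\]
The \emph{usable} handles of $C$ are its AND handles that are not pair literals, and its OR handles that come from non-recursive rules, with their pair literals erased. The cycle is \emph{self-handled} if, at some position $i$:
\begin{enumerate}
\item[(H1)] a usable opposing handle is active w.r.t.\ $Z_n$; or
\item[(H2)] a usable agreeing handle is active w.r.t.\ $Z_i\cup L$; or
\item[(H3)] $\ell_i$ is positive, and some $\ell_j$ with $j>i+1$ is a usable AND handle.
\end{enumerate}
A \emph{critical cycle} is an odd cycle that has at most one pair link and is not self-handled.
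\end{definition}

Whether a given cycle is critical can plainly be decided in polynomial time. By (H1) and (H2), a cycle is self-handled as soon as any usable handle is active w.r.t.\ $L$. Condition (H3) describes a shortcut in the cycle.

For $\pi_1$, take $R=\emptyset$ and a list that begins with $a$. The reading of the odd cycle is $\no a,\ b,\ \no c,\ a$. The set $Z_3$ contains $\no f$ and $e$, so (H1) holds at position $1$. Thus $\pi_1$ has no critical cycle.

The following two inconsistent programs explain restrictions in the definition. In both, take $R=\emptyset$ and a list that begins with $\no a$.
\[
\begin{array}{lllll}
\pi_2:\quad & a\ar\no b\quad & b\ar\no c,\ \no c'\quad & c\ar\no a\quad & c'\ar\no a\\[2pt]
\pi_3: & a\ar b & b\ar\no a & b\ar b &
\end{array}
\]
Each odd cycle of $\pi_2$ has an agreeing handle that is active w.r.t.\ $Z_n$, so $Z_i$ cannot be replaced by $Z_n$ in (H2). The odd cycle of $\pi_3$ has an OR handle that is active w.r.t.\ $L$, so recursive rules cannot be admitted. The exclusion of pair literals is justified in Section~\ref{limit}.

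\section{Critical cycles and the extension of support sets}

In this section, blocking, justification and support refer to $\Pi_R$ unless we say otherwise. A cycle of $\Pi$ is \emph{untouched} by an interpretation $B$ if $B$ assigns none of its atoms and blocks none of its rules in $\Pi_R$. A cycle untouched by $B$ is untouched by every subset of $B$.

The first lemma withdraws one literal from a supported interpretation, together with what depends on it. If too much is lost, a critical cycle is responsible.

\begin{lemma}\label{withdraw}
Let $u$ be an atom, $d$ a literal on $u$, and $W$ the set of unpaired atoms listed after $u$. Let $A$ be a set of atoms, and let $B\subseteq M$ be interpretations such that:
\begin{itemize}
\item $B$ is supported modulo $A$, assigns all atoms of $A$, and does not assign $u$;
\item $M$ contains $d$, is supported modulo $A\cup\{u\}$, and is $W$-closed.
\end{itemize}
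Then there is an interpretation $T$, supported modulo $A$, with $B\subseteq T\subseteq M\setminus\{d\}$, such that $\Pi$ has a critical cycle untouched by $B$ in each of the following cases:
\begin{enumerate}
\item[(i)] $d$ is the listed literal of $u$, all atoms listed before $u$ are in $A$, and $\bar d$ is justified by $M$ but not by $T$;
\item[(ii)] $d=u$, $M$ justifies $u$, and $a\in M\setminus T$ for some pair $\{u,a\}\in R$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction of $T$.} Fix a selection $\sigma$ for $M$. Start with $X=M\setminus\{d\}$. The literals of $X\setminus B$ have their atoms outside $A\cup\{u\}$. As long as possible, remove from $X$ one literal $\ell\notin B$ of one of two kinds:
\begin{itemize}
\item $\ell$ is negative, and some rule for its atom is not blocked by $X$. Fix such a rule and call it $\rho(\ell)$.
\item $\ell$ is positive, and neither $\sigma(\ell)$ nor any non-recursive rule for $\ell$ has its body in $X$.
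\end{itemize}
Write $X(\ell)$ for the set $X$ just before $\ell$ is removed, and let $T$ be the final set.

The set $T$ justifies the negative literals of $T\setminus B$. For each atom in $T\setminus B$, it contains the body of the rule selected by $\sigma$ or of a non-recursive rule. So $T$ is supported modulo the set of atoms assigned by $B$. By Lemma~\ref{basic}(c), it is supported modulo $A$.

Every set $X$ in the process is $W$-closed. This holds at the start because $u\notin W$. It is preserved because a literal that the closure conditions require is never eligible for removal.

\emph{Steps.} In case (i), treat $\bar d$ as one more removed literal, removed last, with $X(\bar d)=T$. If $\bar d$ is negative, let $\rho(\bar d)$ be a rule for $u$ that $T$ does not block. With this convention, $M$ justifies every removed literal. We do not count $d$ as removed.

For a removed literal $\ell$, call $(\ell,\rho,\ell')$ a \emph{step} if $\ell'\in M\setminus X(\ell)$ and either
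\begin{itemize}
\item $\ell$ is negative, $\rho=\rho(\ell)$, and $\overline{\ell'}\in\body(\rho)$; or
\item $\ell$ is positive, $\rho$ is a rule for $\ell$, and $\ell'\in\body(\rho)\subseteq M$.
\end{itemize}
Every removed literal starts a step. If $\ell$ is negative, then $M$ blocks $\rho(\ell)$ and $X(\ell)$ does not. If $\ell$ is positive, then some rule for $\ell$ has its body in $M$ but not in $X(\ell)$.

Every step ends at $d$ or at a literal removed earlier. So every removed literal is joined to $d$ by a sequence of steps $(\ell_i,\rho_i,\ell_{i+1})$. In case (i), take a shortest such sequence from $\ell_0=\bar d$ to $\ell_n=d$. In case (ii), take a shortest one from $\ell_1=a$ to $\ell_n=d$. For each of its steps, put $\kappa_i=\ell_{i+1}$ if $\ell_i$ is positive, and $\kappa_i=\bar\ell_{i+1}$ otherwise. These links occur in $\Pi_R$, so they are not pair links.

In case (ii), we also put $\ell_0=\no u$. We take for $\rho_0$ a rule for $u$ whose body in $\Pi_R$ lies in $M$, and for $\kappa_0$ its pair literal $\no a$.

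\emph{The cycle.} The literals $\ell_1,\dots,\ell_n$ are distinct members of $M\setminus B$. Their atoms are therefore distinct and not assigned by $B$, and we have a cycle $C$ of $\Pi$ with $\lambda_0=u$. The signs of $\ell_i$ and $\ell_{i+1}$ differ exactly when $\kappa_i$ is negative. As $\ell_0=\bar\ell_n$, the cycle is odd.

In case (i), $C$ has no pair link, and $u$ is the first of its atoms in the list because none of them is in $A$. In case (ii), $\kappa_0$ is its only pair link. In both cases $\ell_0,\dots,\ell_n$ is the reading of $C$, and $W$ is the set used in Definition~\ref{critical}. Since $M$ is $W$-closed, $Z_n\subseteq M$.

Consider first position $0$ in case (ii). There is no OR handle, because every rule of $\Pi$ for $u$ contains $\kappa_0$. The usable AND handles lie in $M$, so none is active w.r.t.\ a subset of $M$. As $\ell_0$ is negative, (H1)--(H3) all fail at this position. Also, $B$ does not block $\rho_0$.

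Every other position $i$ comes from a step. Put $X_i=X(\ell_i)$. This set is $W$-closed, contains $B\cup\{\ell_1,\dots,\ell_i\}$, and contains no $\ell_j$ with $j>i$. Hence
\[
Z_i\cup L\ \subseteq\ X_i\cup\{\ell_{i+1},\dots,\ell_n\}\ \subseteq\ M.
\]
Since the sequence is shortest, there is no step from $\ell_i$ to any $\ell_j$ with $j>i+1$.

Suppose that $\ell_i$ is negative. Then $M$ blocks every rule for $\lambda_i$, so (H1) fails. The rule $\rho_i$ is not blocked by $X_i$, and hence not by $B$. If (H2) held for an AND handle $\delta$, we would therefore have $\bar\delta=\ell_j$ for some $j>i$. As $\delta\ne\kappa_i$, we would have $j>i+1$, and $(\ell_i,\rho_i,\ell_j)$ would be a step. So (H2) fails, and (H3) does not apply.

Suppose that $\ell_i$ is positive. Then $\body(\rho_i)\subseteq M$, so (H1) fails and $B$ does not block $\rho_i$. Condition (H3) would give a step $(\ell_i,\rho_i,\ell_j)$ with $j>i+1$. Finally, suppose that (H2) holds for the body $\Delta$ of a non-recursive rule $\rho$. Then $\Delta\subseteq M$, while $\Delta\not\subseteq X_i$ because $\ell_i$ was removed. Since $\Delta$ does not contain $\kappa_i=\ell_{i+1}$, it contains some $\ell_j$ with $j>i+1$. Then $(\ell_i,\rho,\ell_j)$ is a step, again a contradiction.

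Thus $C$ is critical and untouched by $B$.
\end{proof}

Case (i) lets us decide the atoms in the order of the list, as long as the pairs are disregarded.

\begin{lemma}\label{extend}
Let $S$ be a support set of $\Pi$ that leaves no critical cycle untouched, and let $A_0$ be the set of paired atoms assigned by $S$. Then $S$ is supported modulo $A_0$ in $\Pi_R$, and it extends to a total interpretation that is supported modulo $A_0$ in $\Pi_R$.
\end{lemma}

\begin{proof}
The first assertion holds because unpaired atoms have the same rules in both programs. Let $u_k$ be the atom of $d_k$, and put $A_k=A_0\cup\{u_1,\dots,u_k\}$. We prove the following statement by downward induction on $k$.
\begin{quote}
$(E_k)$\quad Every interpretation $B\supseteq S$ that assigns all atoms of $A_k$ and is supported modulo $A_k$ extends to a total interpretation supported modulo $A_k$.
\end{quote}
Statement $(E_N)$ is trivial, and $(E_0)$ gives the lemma. Assume $(E_{k+1})$, let $B$ be as in $(E_k)$, and put $u=u_{k+1}$ and $d=d_{k+1}$.

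If $B$ assigns $u$, apply $(E_{k+1})$ to $B$. The result is supported modulo $A_k$ by Lemma~\ref{basic}(c).

Otherwise apply $(E_{k+1})$ to $B\cup\{d\}$, and call the result $M$. If $M$ justifies $d$, then $M$ is supported modulo $A_k$ and we are done. For positive $d$, this uses the fact that no rule for $u$ is recursive.

In the remaining case $M$ justifies $\bar d$. The set $W$ of unpaired atoms listed after $u$ is disjoint from $A_{k+1}$. Since $M$ is total, Lemma~\ref{basic}(b) shows that it is $W$-closed. Apply Lemma~\ref{withdraw} with $A=A_k$. No critical cycle is untouched by $B$, so case (i) cannot occur, and the resulting set $T$ justifies $\bar d$. By Lemma~\ref{basic}(a), $T\cup\{\bar d\}$ is supported modulo $A_k$. It contains $B$ and assigns $u$, so the first case applies to it.
\end{proof}

\section{Checking consistency on the critical cycles: Main Result}

\begin{definition}
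A support set $S$ of $\Pi$ is \emph{adequate} if every critical cycle has a handle that is active w.r.t.\ $S$. Here all handles count, whether usable or not.
\end{definition}

\begin{theorem}\label{main}
Let $\Pi$ be a finite propositional normal program, with any schedule. Then $\Pi$ has a stable model if and only if it has an adequate support set. Moreover, every adequate support set is contained in a stable model.
\end{theorem}

\begin{proof}
$\Leftarrow$\quad Enlarge the given adequate support set to a maximal support set $S$ of $\Pi$. It is still adequate. We show that it is total.

By Lemma~\ref{basic}(a), $S$ assigns the atom of every literal that it justifies in $\Pi$. Consider a critical cycle with a handle at position $i$ that is active w.r.t.\ $S$. If this is an OR handle, then $S$ justifies $\lambda_i$. If it is an AND handle that is a pair literal, then $S$ justifies $\no\lambda_i$. If it is any other AND handle, then $S$ blocks $\rho_i$ in $\Pi_R$. So no critical cycle is untouched by $S$.

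Let $A_0$ be as in Lemma~\ref{extend}, and let $M^*\supseteq S$ be the total interpretation that it provides. Suppose that $S$ is not total. Call $M$ a \emph{candidate} if $S\subsetneq M\subseteq M^*$ and $M$ is supported modulo $A_0$ in $\Pi_R$. Then $M^*$ is a candidate. Choose a candidate $M$ that makes the fewest paired atoms true and that is maximal subject to this.

The set $M$ is $W$-closed for every set $W$ of unpaired atoms. Indeed, suppose that $M$ justifies in $\Pi_R$ a literal $\ell$ on an unpaired atom. Then so does $M^*$, and $\ell\in M^*$ by Lemma~\ref{basic}(b). If $\ell\notin M$, then Lemma~\ref{basic}(a) makes $M\cup\{\ell\}$ a larger candidate with the same true paired atoms.

Next, $M$ does not contain both atoms of a pair $\{u,a\}\in R$. Suppose that it does. If $u$ were in $S$, its supporting rule would put $\no a$ in $S$. So $S$ does not assign $u$, and likewise it does not assign $a$. In particular $u\notin A_0$, so $M$ justifies $u$ in $\Pi_R$. Apply Lemma~\ref{withdraw} with $A=A_0$, $B=S$ and $d=u$. The resulting set $T$ makes fewer paired atoms true than $M$, so it is not a candidate. Hence $T=S$ and $a\in M\setminus T$. Case (ii) now gives a critical cycle untouched by $S$, which is impossible.

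It follows that
\[
S'=M\cup\{\no b:\ \{a,b\}\in R\text{ for some atom }a\in M\}
\]
is an interpretation. In $\Pi$, it justifies each added literal $\no b$, since $a$ blocks every rule for $b$. It justifies each negative literal of $M\setminus S$, since a rule blocked in $\Pi_R$ is blocked in $\Pi$. For each atom of $M\setminus S$, it contains the whole body of the selected rule, including its pair literals.

Thus $S'$ is supported in $\Pi$ modulo the atoms assigned by $S$. By Lemma~\ref{basic}(c) it is a support set of $\Pi$, contrary to the maximality of $S$. So $S$ is total, and it is a stable model.

$\Rightarrow$\quad A stable model is a support set, and it is adequate by Proposition~\ref{necessary}.
\end{proof}

A support set that activates a handle of every odd cycle is adequate for every schedule. So Theorem~\ref{main} contains Costantini's criterion, understood as in Section~\ref{cycles}. It asks strictly less even of canonical programs: for $\pi_1$ the empty support set is adequate, although it activates no handle.

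If we add to $\pi_1$ the rules
\[
g\ar\no g,\ \no h\qquad h\ar\no k\qquad k\ar\no h,
\]
the loop on $g$ is the only critical cycle. The support set $\{h,\no k\}$ then proves consistency without assigning any atom of $\pi_1$.

\section{Identifying adequate support sets}

The proofs are constructive, so a proposed support set can be tried without listing the cycles. We record one case in which this is efficient. The consistency problem itself is NP-complete already for programs with one odd cycle \cite{LZ04}.

\begin{proposition}\label{algorithm}
Let $R=\emptyset$, and suppose that the first $k$ atoms of the list meet every odd cycle of $\Pi$. Given a support set $S$, one can find, in time $2^k$ times a polynomial, either a stable model containing $S$ or a critical cycle with no handle active w.r.t.\ $S$.
\end{proposition}

\begin{proof}
Enlarge $S$ by Lemma~\ref{basic}(a) as long as possible. As in the proof of Theorem~\ref{main}, a cycle untouched by $S$ then has no handle active w.r.t.\ $S$.

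Run the induction of Lemma~\ref{extend} as a recursive procedure, and stop if Lemma~\ref{withdraw} produces a cycle. Each call makes at most two recursive calls and does a polynomial amount of other work.

At depth $k$, delete the rules that $B$ blocks or whose heads it assigns, and erase the literals of $B$ from the other rules. The remaining program has no odd cycle. A stable model of such a program can be computed in polynomial time \cite{PY97}. Taken over the unassigned atoms and joined with $B$, it gives the interpretation required by $(E_k)$.
\end{proof}

In general, adequacy is hard to verify.

\begin{proposition}\label{hard}
Given a program and a schedule, it is coNP-complete to decide whether there is no critical cycle. Given a digraph, it is coNP-complete to decide whether every odd cycle has (K1), and also whether every odd cycle has one of (K1)--(K3).
\end{proposition}

\begin{proof}
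In each case a single cycle certifies a negative answer. For hardness, take a CNF formula without empty clauses. Make one \emph{block} for each variable, followed by one for each clause. By adding an unused variable we may assume that the number $m$ of blocks is even.

Take vertices $t_0,\dots,t_m$. Block $k$ consists of internally disjoint paths of length three from $t_{k-1}$ to $t_k$, called \emph{branches}. There is one branch for each truth value of the variable, or for each literal of the clause. Colour the vertices by the parity of their distance from $t_0$.

For each literal branch, consider the variable branch that makes the literal false. Add a \emph{back arc} from each inner vertex of the former to the inner vertex of opposite colour of the latter. Add the arc $t_m\to t_0$, the only arc so far whose ends have the same colour. Finally add two vertices $w\leftrightarrow w'$ and an arc from every earlier vertex to $w$. Call this digraph $D$.

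An odd cycle avoids $w$ and $w'$, and consists of $t_m\to t_0$ and a path from $t_0$ to $t_m$. This path uses no back arc, since it would then pass twice through the vertex that separates the variable blocks from the clause blocks. So the odd cycles correspond to the choices of one branch in each block, and their chords are the back arcs between chosen branches. If the formula is unsatisfiable, every odd cycle has (K1). If it is satisfiable, some odd cycle has no chord. This proves the assertions about digraphs.

For $\Pi_D$, take $R=\emptyset$ and a list of positive literals. Of any two consecutive atoms of an odd cycle, at least one is true in $L$. So a cycle with (K1) is self-handled.

Now consider a chordless odd cycle. Its set $Z_n$ contains no literal on $w$ or $w'$. Every rule for any other atom contains $\no w$, so $Z_n$ contains no positive literal outside $L$. All handles of the cycle are negative AND handles on atoms outside it. Hence (H1)--(H3) fail, and the cycle is critical.
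\end{proof}

We do not know whether a stable model can always be computed in polynomial time from an adequate support set. The corresponding question of \cite{LM25} for kernels is not settled here.

\section{Usefulness of the results}

\subsection{Classes of programs that are consistent by construction}

A partial stable model, viewed as a set of literals, is a support set, and the regular models are the maximal partial stable models. Theorem~\ref{main} therefore gives the following. For programs without odd cycles, the coincidence of regular and stable models is known \cite{YY94,TBSF25}.

\begin{corollary}\label{free}
If a finite normal program has no critical cycle for some schedule, then each of its support sets extends to a stable model. In particular the program is consistent, and all its regular models are stable.
\end{corollary}

One instance can be stated without mentioning a schedule.

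\begin{corollary}
Suppose that every odd cycle of a finite normal program has an atom $q$ of its own, a handle that is active w.r.t.\ $\{q\}$, and a handle that is active w.r.t.\ $\{\no q\}$. Suppose that neither is an OR handle from a recursive rule. Then the conclusions of Corollary~\ref{free} hold.
\end{corollary}

\begin{proof}
Take any schedule with $R=\emptyset$. The set $L$ assigns $q$, so one of the two handles is active w.r.t.\ $L$.
\end{proof}

For programs with one rule per atom, where the two handles are AND handles, the existence of a supported model under this kind of hypothesis is due to Richard and Ruet \cite{RR13}.

\subsection{Kernels of digraphs}

\begin{theorem}\label{kernels}
Let $D$ be a finite digraph, and let $R$ be a set of pairs $\{v,w\}$ with $v\leftrightarrow w$. Call the arcs within these pairs $R$-arcs. Suppose that every odd cycle with at most one $R$-arc has one of the patterns (K1)--(K3), formed by chords that are not $R$-arcs. Then $D$ has a kernel.
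\end{theorem}

\begin{proof}
The pairs of $R$ are exclusive in $\Pi_D$. Complete the schedule with a list of positive literals. By Corollary~\ref{free}, it suffices to show that a critical cycle $v_0\to v_1\to\dots\to v_{n-1}\to v_0$ has none of the patterns. Below, ``chord'' means a chord that is not an $R$-arc.

In $L$, the true atoms are $v_0$ and the $v_i$ with $i$ odd. Let $F=\{v_2,v_4,\dots,v_{n-1}\}$ be the set of the others. A chord with its head outside $F$ gives a usable AND handle that is active w.r.t.\ $L$. So all chords have their heads in $F$, which excludes (K1).

Let $v_i\to v_j$ be an odd chord, so that $j\geq2$ is even. If $i<j$, then $i$ is odd and $j>i+1$, so (H3) holds, which is impossible. Hence $i>j$. The span has odd length $n-i+j$, so $i$ is even. Thus every odd chord has both ends in $F$ and has $v_0$ as an inner vertex of its span. This excludes (K2).

A short chord that crosses an odd chord skips one of its ends, which lies in $F$. Its head is then outside $F$. This excludes (K3).
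\end{proof}

With $R=\emptyset$ this is the theorem of \cite{LM25} as stated in Section~\ref{prelkernels}. With $R$ containing all pairs $v\leftrightarrow w$, it contains Duchet's theorem \cite{Duc80} that a digraph has a kernel if each of its odd cycles has two reversible arcs.

\subsection{A limit to combining the two exemptions}\label{limit}

One might hope to count pair literals among the usable handles. Every odd cycle of a digraph would then be free to satisfy either Duchet's condition or (K1). This fails.

\begin{theorem}\label{counter}
There is a digraph with 54 vertices and no kernel in which every odd cycle has two reversible arcs or two chords with consecutive heads.
\end{theorem}

\begin{proof}
\emph{A copying gadget.} Given vertices $y$ and $z$, the gadget $G(y,z)$ adds 14 inner vertices: $o_0,o_1$, and $p_i,q_i,s_i$ for $i\in\mathbb Z_4$. For $j\in\{0,1\}$ and $i\in\mathbb Z_4$, it has the one-way arcs
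\[
y\to o_j,\quad o_j\to p_j,\quad o_j\to p_{j+2},\quad p_i\to q_{i+1},\quad q_i\to s_i,\quad s_i\to z,
\]
and the reversible arcs $p_i\leftrightarrow s_i$ and $q_i\leftrightarrow q_{i+2}$. Inner vertices will have no other arcs.

Let $K$ be a kernel that contains no out-neighbour of $y$ other than possibly $o_0,o_1$. We claim that $y\in K$ if and only if $z\in K$.

If $z\in K$, then no $s_i$ is in $K$. So $K$ contains exactly one vertex of each pair $\{q_i,q_{i+2}\}$, and hence exactly one of each pair $\{p_i,p_{i+2}\}$. Then $o_0,o_1\notin K$ and $y\in K$.

Suppose now that $z\notin K$ and $y\in K$. Then $s_i\in K$ exactly when $p_i\notin K$, and each pair $\{p_i,p_{i+2}\}$ meets $K$. So no pair $\{s_i,s_{i+2}\}$ lies in $K$, each pair $\{q_i,q_{i+2}\}$ meets $K$, and no pair $\{p_i,p_{i+2}\}$ lies in $K$. If $p_i\in K$, we obtain in turn
\[
s_i\notin K,\quad p_{i+2}\notin K,\quad s_{i+2}\in K,\quad q_{i+2}\notin K,\quad q_i\in K,\quad p_{i-1}\notin K,\quad p_{i+1}\in K.
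\]
Repeating the argument gives $p_{i+2}\in K$, a contradiction. This proves the claim.

\emph{The digraph.} Take the twelve vertices $r$, $r'$ and $a_j,c_j,x_j,y_j,z_j$ for $j=1,2$. Attach the gadgets $G(r',a_1)$, $G(y_1,c_1)$ and $G(y_2,c_2)$. Add the one-way arcs
\[
r\to r',\quad z_1\to a_2,\quad z_2\to r,\quad a_j\to x_j,\quad x_j\to y_j,\quad x_j\to z_j,\quad c_j\to z_j,
\]
and the reversible arcs $a_j\leftrightarrow c_j$, $r\leftrightarrow x_1$ and $r'\leftrightarrow x_2$. There are $12+3\cdot14=54$ vertices.

\emph{There is no kernel.} Suppose that $K$ is a kernel. By the claim, $y_j\in K$ if and only if $c_j\in K$. If $x_j\in K$, then $a_j,y_j,z_j\notin K$. Then $c_j$ is outside $K$ and has no out-neighbour in $K$, which is impossible. So $x_1,x_2\notin K$, and consequently
\[
r\in K\iff r'\notin K,\qquad r'\in K\iff a_1\in K.
\]

If $z_j\in K$, then $c_j\notin K$ and so $a_j\in K$. For the converse, suppose that $a_j\in K$ and $z_j\notin K$. Then $c_j,y_j\notin K$, so the third out-neighbour of $x_j$ is in $K$.

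For $j=1$ this neighbour is $r$. But $a_1\in K$ gives $r'\in K$ and $r\notin K$. So $a_1\in K$ if and only if $z_1\in K$. For $j=2$ the neighbour is $r'$. But $a_2\in K$ gives $z_1\notin K$, hence $a_1\notin K$ and $r'\notin K$. So $a_2\in K$ if and only if $z_2\in K$. We reach the contradiction
\[
r'\in K\iff z_1\in K\iff z_2\notin K\iff r\in K\iff r'\notin K.
\]

\emph{The odd cycles.} Give colour $0$ to $r,a_1,y_1,z_1,x_2,c_2$ and colour $1$ to the other six of the twelve vertices. In each gadget, alternate the colours along the layers $y,o,p,q,s,z$. The arcs whose ends have the same colour are then exactly the reversible arcs inside the gadgets.

Let $C$ be an odd cycle with at most one reversible arc. By the colouring, $C$ consists of one reversible arc inside a gadget and a path of one-way arcs. Let $H$ be the digraph formed by all one-way arcs and all arcs of the gadgets.

Every cycle of $H-r$ lies among the inner vertices of one gadget. Within a gadget, no path of one-way arcs joins the two ends of a reversible arc. Indeed, $q_i$ and $q_{i+2}$ are in the same layer, and the only $s$-vertex reached from $p_i$ is $s_{i+1}$. Hence $C$ contains $r$.

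Every cycle of $H$ through $r$ visits $r',a_1,x_1,z_1,a_2,x_2,z_2$ in this order. The arcs $x_1\to r$ and $x_2\to r'$ are not in $H$. They are therefore chords of $C$, and their heads are consecutive.
\end{proof}

\end{document}
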